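# Control variates and importance sampling with finitely many parameter updates: dimension-free variance bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monte Carlo integration of a square integrable function of a standard normal vector is studied. The vector is generated as the terminal value of a Brownian motion, and a Girsanov drift and an affine control variate are reset at $N$ deterministic dates according to the observed path. The least attainable variance is bounded with constants independent of the dimension. On the uniform grid, the drift alone is proved to do at least as well as every change of measure that leaves the last step untouched. The combination matches every pair of control variate and change of measure that leaves the last two steps untouched, up to a logarithmic factor in general and a factor $2$ in dimension one. For payoffs with $L$-Lipschitz logarithm, $L\ge2$, the worst-case relative second moment is $e^{L^2/N}$ up to a polynomial in $L$, and no other deterministic grid improves the exponent. For a digital payoff on fine uniform grids, each technique alone leaves a variance of order $N^{-1/2}$, while the combination attains the order $N^{-1}$. The cost of the parameter search is not analyzed.

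*Keywords:* Control variates, Föllmer drift, Girsanov theorem, importance sampling, Monte Carlo methods, variance reduction.

*Mathematics Subject Classification:* 65C05, 60G15, 60H30, 93E20.

## 1 Introduction

This paper measures how much variance can be removed by control variates (CV) and importance sampling (IS) whose parameters are updated finitely many times along a Brownian path. There are three parts: (i) we compare piecewise constant drifts with arbitrary changes of measure, (ii) we compare the combination of CV and IS with the ideal allocation of Neyman type, and (iii) we prove lower bounds which show what each technique contributes.

Kawai [14] combined a linear control variate with a constant drift and searched for both parameters by stochastic approximation, following Arouna [2]. That work does not quantify the gain, and with constant parameters no general guarantee is possible: for an even payoff, neither technique alone gains anything. Henderson and Pasupathy [12] likewise report that the gain from combining the two techniques is sometimes modest. At the other extreme, parameters that follow the path continuously can remove all the variance; see Newton [19] and Milstein and Tretyakov [17]. A simulation can make only finitely many updates, so the question is what $N$ updates can achieve.

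For CV alone, this is the problem of discrete hedging, studied by Gobet and Temam [10] and Geiss [8]. For IS, Glasserman and Wang [9] show that a constant change of measure may fail, and Dupuis and Wang [5] obtain asymptotically optimal feedback in a large deviations limit. Among non-asymptotic results, the closest is that of Conforti, Durmus and Gentiloni Silveri [4], who bound the discretization error of a diffusion sampler in relative entropy by the step size times a relative Fisher information. Relative entropy does not control the variance of importance weights, however. We know of no earlier variance bound for $N$ updates that is valid for all square integrable payoffs, is free of the dimension, and captures the gain from the drift.

Let $W$ be a Brownian motion in $\mathbb R^d$, let $F=F(W_1)$ be square integrable, and let $C=\mathbb E[F]$. Denote by $V_{\rm CV}$, $V_{\rm IS}$ and $V_{\rm comb}$ the least variances attainable with updates on the uniform grid of $N\ge2$ steps. Our first result (Theorem 3.1) gives
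$$
V_{\rm IS}+C^2\le\Big(\mathbb E\sqrt{\mathbb E[F^2\mid\mathscr F_{1-1/N}]}\Big)^2. \tag{1.1}
$$
The right hand side is the least second moment over *all* changes of measure acting on the first $N-1$ steps. The restriction to Gaussian mean shifts therefore costs at most one step, in every dimension.

Next, let $s$ and $S$ be the $L^1$ and $L^2$ norms of the conditional standard deviation of $F$ given $\mathscr F_{1-2/N}$. Our second result (Theorem 4.1) is
$$
V_{\rm comb}\le s^2\big(3+4\ln(S/s)\big),\qquad\text{and}\qquad V_{\rm comb}\le 2s^2\ \text{ if } d=1. \tag{1.2}
$$
Here $s^2$ is the least variance over all control variates and all changes of measure acting on the first $N-2$ steps.

The lower bounds separate the roles of the two techniques. For payoffs with $L$-Lipschitz logarithm, (1.1) gives $1+V_{\rm IS}/C^2\le e^{L^2/N}$. As $L\to\infty$, this exponent cannot be improved in the worst case, either by our control variates or by another deterministic grid (Theorem 5.4). For indicator payoffs satisfying a boundary condition, on the uniform grid, the variance reduction ratios of CV and IS *multiply*, up to constants and a logarithm (Corollary 5.3).

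The proof of (1.1) writes the optimal second moment as the value of a control problem in which the unpredictable part of the control is charged at half price. We then reschedule the control, keeping its endpoint, so that the whole discount falls on the last step. The variational framework is that of Föllmer [7], Boué and Dupuis [3] and Lehec [16], used for hypercontractivity by Hariya [11]. Spreading martingale increments over the remaining time is an idea found in Eldan, Mikulincer and Zhai [6], and auxiliary processes with a prescribed endpoint are used by Altschuler and Chewi [1].

Section 2 defines the estimator and recalls some standard tools. Section 3 treats IS, and Section 4 the combination. Section 5 contains the lower bounds, Section 6 two financial examples, and Section 7 some remarks.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the inner product, and $\|\cdot\|$ for the Euclidean norm of a vector and the Hilbert–Schmidt norm of a matrix. Under $\mathbb P$, the process $\{W_t:t\in[0,T]\}$ is a standard Brownian motion in $\mathbb R^d$ with completed natural filtration $(\mathscr F_t)$. Expectations without a measure subscript are under $\mathbb P$, and $P_\tau\psi(x):=\mathbb E[\psi(x+W_\tau)]$.

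Let $F:\mathbb R^d\to\mathbb R$ be measurable. We also write $F$ for $F(W_T)$, set $C:=\mathbb E[F]$, and assume $\mathbb E[F^2]<\infty$ unless another moment is specified. The time $t$ need not be the time of a model. For a path dependent payoff, $W_T$ may be the vector of all normal variables used in one replication, as in Section 6 of [14].

Fix a grid $0=t_0<\dots<t_N=T$, and put
$$
h_k:=t_k-t_{k-1},\qquad \Delta_k:=W_{t_k}-W_{t_{k-1}},\qquad \mathbb E_k:=\mathbb E[\,\cdot\mid\mathscr F_{t_k}],\qquad v_k:=P_{T-t_k}F.
$$
The function $v_k$ is smooth for $k<N$. Unless an argument is shown, $v_k$ and its derivatives are evaluated at $W_{t_k}$.

### 2.1 The combined estimator

A *scheme* consists of $\mathscr F_{t_{k-1}}$-measurable variables $\lambda_k,\theta_k\in\mathbb R^d$ and $b_k\in\mathbb R$, for $k=1,\dots,N$. With $\lambda(t):=\lambda_k$ on $(t_{k-1},t_k]$, define
$$
Z_t:=\exp\Big(\int_0^t\langle\lambda,dW\rangle-\frac12\int_0^t\|\lambda\|^2\Big),\qquad
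\ell_k:=\frac{Z_{t_{k-1}}}{Z_{t_k}}=e^{-\langle\lambda_k,\Delta_k\rangle+\frac12h_k\|\lambda_k\|^2}.
$$
Conditioning step by step shows that $Z$ is a martingale. We simulate under $d\mathbb Q:=Z_T\,d\mathbb P$ and use the estimator $Y_0$ given by
$$
Y_N:=F,\qquad Y_{k-1}:=b_k+\ell_k\big(Y_k-b_k-\langle\theta_k,\Delta_k\rangle\big). \tag{2.1}
$$
For $N=1$ and $b_1=0$, this is the estimator (3.1) of [14]. The intercept $b_k$ uses the likelihood ratio as a control, as in the doubly robust estimator of Jiang and Li [13]. Each replication evaluates $F$ once.

Let $V_{\rm comb}$ be the infimum of $\mathbb E_{\mathbb Q}[(Y_0-C)^2]$ over all schemes on the grid. Let $V_{\rm CV}$ be the infimum subject to $\lambda\equiv0$, and $V_{\rm IS}$ the infimum subject to $b\equiv0$ and $\theta\equiv0$, in which case $Y_0=F/Z_T$.

**Lemma 2.1.** *For every scheme, it holds in $[0,\infty]$ that*
$$
\mathbb E_{\mathbb Q}[(Y_0-C)^2]=\sum_{k=1}^N\mathbb E\Big[\frac{\varrho_k^2}{Z_{t_{k-1}}}\Big],\qquad
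\varrho_k^2:=\min_{\beta\in\mathbb R}\mathbb E_{k-1}\Big[\ell_k\Big(v_k-b_k-\langle\theta_k,\Delta_k\rangle-\frac\beta{\ell_k}\Big)^2\Big]. \tag{2.2}
$$
*The minimum is attained at $\beta=v_{k-1}-b_k$. If (2.2) is finite, then $Y_0$ is unbiased.*

*Proof.* Put $\xi_k:=\ell_k(v_k-b_k-\langle\theta_k,\Delta_k\rangle)-(v_{k-1}-b_k)$. By (2.1), $Y_{k-1}-v_{k-1}=\ell_k(Y_k-v_k)+\xi_k$, so that $Y_0-C=\sum_k\xi_k/Z_{t_{k-1}}$. Conditional expectation under $\mathbb Q$ over the $k$-th step is $\mathbb E_{k-1}[\,\cdot\,/\ell_k]$. Hence $\xi_k$ has conditional mean zero and conditional variance $\varrho_k^2$ under $\mathbb Q$. The claims follow by successive conditioning. □

In particular, the Cauchy–Schwarz inequality and $\mathbb E[Z_t]=1$ give
$$
\mathbb E_{\mathbb Q}[(Y_0-C)^2]\ge(\mathbb E[\varrho_k])^2,\qquad k=1,\dots,N. \tag{2.3}
$$

### 2.2 Three standard tools

First, let $\Delta\sim\mathscr N(0,hI_d)$ and $\ell=e^{-\langle\lambda,\Delta\rangle+h\|\lambda\|^2/2}$. Weighting by $\ell$ turns the law of $\Delta$ into a multiple of $\mathscr N(-h\lambda,hI_d)$. The Gaussian Poincaré inequalities of first and second order, which follow from the Hermite expansion, thus give for smooth $\psi=\psi(\Delta)$
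$$
\min_b\mathbb E[\ell(\psi-b)^2]\le h\,\mathbb E[\ell\|\nabla\psi\|^2],\qquad
\min_{b,\theta}\mathbb E[\ell(\psi-b-\langle\theta,\Delta\rangle)^2]\le\frac{h^2}2\mathbb E[\ell\|\nabla^2\psi\|^2]. \tag{2.4}
$$
The minimizers are least squares coefficients, and so depend measurably on any parameters.

Second, let $\nu$ be equivalent to $\mathbb P$ on $\mathscr F_T$, with finite relative entropy. There is a progressively measurable process $u$, the *Föllmer drift* [7, 16], such that $B:=W-\int_0^\cdot u\,dt$ is an $(\mathscr F_t)$-Brownian motion under $\nu$ and
$$
\mathbb E_\nu\Big[\ln\frac{d\nu}{d\mathbb P}\Big]=\frac12\mathbb E_\nu\int_0^T\|u_t\|^2dt. \tag{2.5}
$$

Third, we use the elementary half of the formula of [3]. Let $X:=B+\int_0^\cdot a\,dt$, where $a$ is progressively measurable and $\mathbb E_\nu\int_0^T\|a\|^2<\infty$. For bounded measurable $g$, $p>0$ and $s<t$,
$$
\mathbb E_\nu[g(X_t)]-\frac1{2p}\mathbb E_\nu\int_s^t\|a\|^2\le\frac1p\,\mathbb E_\nu\big[\ln P_{t-s}(e^{pg})(X_s)\big]. \tag{2.6}
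$$
Indeed, if $\int_s^t\|a\|^2$ is bounded, the Girsanov theorem gives
$$
P_{t-s}(e^{pg})(X_s)=\mathbb E_\nu\big[e^{pg(X_t)-\int_s^t\langle a,dB\rangle-\frac12\int_s^t\|a\|^2}\mid\mathscr F_s\big],
$$
and Jensen's inequality applies. In general, switch $a$ off when its energy reaches $n$, and let $n\uparrow\infty$.

## 3 Importance sampling with finitely many updates

The following is the main result of this section. It covers all moments $\mathbb E_{\mathbb Q}|F/Z_T|^q=\mathbb E[|F|^qZ_T^{1-q}]$ and also allows graded grids.

**Theorem 3.1.** *Let $q>1$, $\sigma\in(0,T]$ and $\rho\in[0,1]$, put $r:=1+(q-1)\rho$, and assume that*
$$
h_k\le\sigma+\rho\,(T-\sigma-t_{k-1})_+,\qquad k=1,\dots,N. \tag{3.1}
$$
*If $\mathbb E|F|^q<\infty$, then $M:=\inf_\lambda\mathbb E[|F|^qZ_T^{1-q}]$ satisfies*
$$
M^{1/q}\le\big\|\,\mathbb E[|F|^q\mid\mathscr F_{T-\sigma}]^{1/q}\big\|_{L^r(\mathbb P)}. \tag{3.2}
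$$
*If moreover $F$ is bounded below by a positive constant, the infimum is attained by a drift for which*
$$
\mathbb E\Big[F^qZ_T^{1-q}\int_0^T\|\lambda(t)\|^2dt\Big]\le\frac{2M}{q-1}\ln\frac{\mathbb E[F^q]}M. \tag{3.3}
$$

With $q=2$ and $\rho=0$, condition (3.1) says that the mesh is at most $\sigma$, and (3.2) yields (1.1). By the Cauchy–Schwarz inequality, the square of the right hand side of (3.2) is then the infimum of $\mathbb E[F^2/Z]$ over all positive $\mathscr F_{T-\sigma}$-measurable densities $Z$. For $\rho>0$, the relation between $r$ and $q$ has the same form as in Nelson's hypercontractive inequality [18].

### 3.1 The optimal drift

**Lemma 3.2.** *Assume that $F$ lies between two positive constants. Then $M$ is attained by a bounded drift $\lambda$. Let $d\nu:=M^{-1}F^qZ_T^{1-q}d\mathbb P$, let $u$ be its Föllmer drift, and put*
$$
\mathcal E_1:=\frac12\mathbb E_\nu\int_0^T\|\lambda(t)\|^2dt,\qquad \mathcal E_2:=\frac12\mathbb E_\nu\int_0^T\|u_t-\lambda(t)\|^2dt.
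$$
*Then (3.3) holds, and*
$$
\mathbb E_\nu\Big[\int_{t_{k-1}}^{t_k}(u_t-\lambda_k)\,dt\,\Big|\,\mathscr F_{t_{k-1}}\Big]=0,\qquad k=1,\dots,N, \tag{3.4}
$$
$$
\frac1q\ln M=\mathbb E_\nu[\ln F]-\mathcal E_1-\frac{\mathcal E_2}q. \tag{3.5}
$$

*Proof.* Define $J_N:=F^q$ and $J_{k-1}(x):=\min_\lambda\Psi_k(x,\lambda)$, where
$$
\Psi_k(x,\lambda):=\mathbb E\Big[J_k(x+\Delta_k)\,e^{-(q-1)(\langle\lambda,\Delta_k\rangle-\frac12h_k\|\lambda\|^2)}\Big]. \tag{3.6}
$$
If $J_k$ takes values in $[c_1,c_2]\subset(0,\infty)$, then
$$
c_1\le e^{-\frac12q(q-1)h_k\|\lambda\|^2}\,\Psi_k(x,\lambda)\le c_2. \tag{3.7}
$$
Also, $\Psi_k$ is continuous, and is smooth and strictly convex in $\lambda$. Its minimizer $\lambda_k(x)$ is therefore unique, bounded and continuous, and $J_{k-1}$ again takes values in $[c_1,c_2]$.

For every drift, $\mathbb E[J_k(W_{t_k})Z_{t_k}^{1-q}]$ is nondecreasing in $k$. For the drift $\lambda_k:=\lambda_k(W_{t_{k-1}})$, the process inside this expectation is a martingale. Hence this drift is optimal, $M=J_0(0)$, and the martingale divided by $M$ is the density of $\nu$ on $\mathscr F_{t_k}$. The equation $\nabla_\lambda\Psi_k=0$ now reads
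$$
\mathbb E_\nu[\Delta_k\mid\mathscr F_{t_{k-1}}]=h_k\lambda_k .
$$
This implies (3.4) and $\mathbb E_\nu[\ln Z_T]=\mathcal E_1$. Since $F$ and $\lambda$ are bounded, $\nu$ has finite relative entropy, which by (2.5) and (3.4) equals $\mathcal E_1+\mathcal E_2$. Thus
$$
\mathcal E_1+\mathcal E_2=q\,\mathbb E_\nu[\ln F]-(q-1)\mathcal E_1-\ln M,
$$
which is (3.5). Finally, the entropy inequality gives $\mathbb E_\nu[\ln F^q]\le\ln\mathbb E[F^q]+\mathcal E_1+\mathcal E_2$. Inserting this in (3.5), we obtain $(q-1)\mathcal E_1\le\ln(\mathbb E[F^q]/M)$, which is (3.3). □

### 3.2 Rescheduling the control

Let $p(t):=r$ for $t<T-\sigma$ and $p(t):=q$ for $t\ge T-\sigma$. Put
$$
R(s):=\int_s^Tp(t)\,dt=T-s+(q-1)\big[\min(\sigma,T-s)+\rho(T-\sigma-s)_+\big].
$$
For $s\in(t_{k-1},t_k]$, write $\underline s:=t_{k-1}$ and $\bar s:=t_k$. Then
$$
T-s+(q-1)(\bar s-s)\le R(s). \tag{3.8}
$$
This is clear for $s\ge T-\sigma$. For $s<T-\sigma$, condition (3.1) and $\rho\le1$ give $\bar s-s=h_k-(s-\underline s)\le\sigma+\rho(T-\sigma-s)$, as required.

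**Lemma 3.3.** *In the setting of Lemma 3.2 and under (3.1), there is a progressively measurable process $a$ such that*
$$
\int_0^Ta_t\,dt=\int_0^Tu_t\,dt\quad\nu\text{-a.s.},\qquad \frac12\mathbb E_\nu\int_0^T\frac{\|a_t\|^2}{p(t)}dt\le\mathcal E_1+\frac{\mathcal E_2}q.
$$

*Proof.* We work under $\nu$. Put $U:=\int_0^Tu_t\,dt$ and $U_t:=\mathbb E_\nu[U\mid\mathscr F_t]$. This square integrable martingale is continuous, because the filtration is Brownian and $\nu$ is equivalent to $\mathbb P$. Define
$$
m_t:=\frac{U_0}{R(0)}+\int_0^t\frac{dU_s}{R(s)},\qquad a_t:=p(t)m_t,\qquad t<T.
$$
Fix $\tau<T$, and let $n_t:=m_{t\wedge\tau}$. The function $\mu(t):=\mathbb E_\nu\|n_t\|^2$ is continuous and nondecreasing. Integration by parts gives
$$
\int_0^Tp(t)n_t\,dt=\int_0^\tau a_t\,dt+R(\tau)m_\tau=U_\tau. \tag{3.9}
$$
Since $\mathbb E_\nu[m_\tau\mid\mathscr F_t]=n_t$, it follows that
$$
I:=\int_0^Tp(t)\mu(t)\,dt=\mathbb E_\nu\langle U_\tau,m_\tau\rangle=\mathbb E_\nu\langle U,m_\tau\rangle=\mathbb E_\nu\int_0^T\langle u_t,n_t\rangle dt.
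$$
Split $u_t=\lambda(t)+(u_t-\lambda(t))$ and $n_t=n_{\underline t}+(n_t-n_{\underline t})$. One cross term vanishes by the martingale property of $n$, and the other by (3.4). Hence
$$
I=\mathbb E_\nu\int_0^T\big(\langle\lambda(t),n_{\underline t}\rangle+\langle u_t-\lambda(t),n_t-n_{\underline t}\rangle\big)dt.
$$
By the Cauchy–Schwarz inequality,
$$
I^2\le2\Big(\mathcal E_1+\frac{\mathcal E_2}q\Big)\int_0^T\big[\mu(\underline t)+q(\mu(t)-\mu(\underline t))\big]dt.
$$
By Fubini's theorem and (3.8), the last integral equals
$$
T\mu(0)+\int_0^T\big[T-s+(q-1)(\bar s-s)\big]d\mu(s)\le R(0)\mu(0)+\int_0^TR(s)\,d\mu(s)=I.
$$
Thus $I\le2(\mathcal E_1+\mathcal E_2/q)$ for every $\tau<T$. Since
$$
I=\mathbb E_\nu\int_0^\tau\frac{\|a_t\|^2}{p(t)}dt+R(\tau)\,\mathbb E_\nu\|m_\tau\|^2,
$$
the energy bound follows as $\tau\uparrow T$. Moreover, $\mathbb E_\nu\|R(\tau)m_\tau\|^2\le R(\tau)I\to0$ and $U_\tau\to U$ in $L^2(\nu)$. Letting $\tau\uparrow T$ in (3.9) gives $\int_0^Ta_t\,dt=U$. □

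### 3.3 Proof of Theorem 3.1 and consequences

*Proof of Theorem 3.1.* Assume first that $F$ lies between two positive constants. With $a$ from Lemma 3.3, the process $X:=B+\int_0^\cdot a\,dt$ satisfies $X_T=W_T$. By (3.5),
$$
\frac1q\ln M\le\mathbb E_\nu[\ln F(X_T)]-\frac1{2q}\mathbb E_\nu\int_{T-\sigma}^T\|a\|^2-\frac1{2r}\mathbb E_\nu\int_0^{T-\sigma}\|a\|^2.
$$
Let $w:=(P_\sigma F^q)^{1/q}$. Apply (2.6) on $[T-\sigma,T]$ with $p=q$ and $g=\ln F$, and then on $[0,T-\sigma]$ with $p=r$ and $g=\ln w$. We get
$$
\frac1q\ln M\le\mathbb E_\nu[\ln w(X_{T-\sigma})]-\frac1{2r}\mathbb E_\nu\int_0^{T-\sigma}\|a\|^2\le\frac1r\ln\mathbb E[w(W_{T-\sigma})^r],
$$
which is (3.2).

Next, let $F\ge\eta>0$ be unbounded, and mark with a superscript $n$ the objects of Lemma 3.2 for $\min(F,n)$. The functions $J_k^n$ increase to limits $J_k\le P_{T-t_k}F^q$. For $k<N$, these are finite everywhere if $k\ge1$, and at the origin if $k=0$. Define $\Psi_k$ from $J_k$ by (3.6), so that $\Psi_k\ge J_{k-1}$, and fix $x$ with $J_{k-1}(x)<\infty$. The lower bound in (3.7), with $c_1=\eta^q$, shows that $\{\lambda_k^n(x)\}_n$ is bounded. By Fatou's lemma, every cluster point $\lambda$ satisfies $\Psi_k(x,\lambda)\le J_{k-1}(x)$. It is therefore the unique minimizer of $\Psi_k(x,\cdot)$, which is strictly convex where finite.

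So the drifts converge pointwise, the recursion holds in the limit, and the limiting drift attains $M=J_0(0)=\lim_nM^n$. Inequality (3.2) passes to the limit by monotonicity, and (3.3) by Fatou's lemma.

For general $F$, apply (3.2) to $|F|+\eta$, use Minkowski's inequality, and let $\eta\downarrow0$. □

**Corollary 3.4.** *If $F=e^\varphi$ with $\varphi$ Lipschitz with constant $L$, and the grid has mesh $h$, then*
$$
1+V_{\rm IS}/C^2\le e^{hL^2}.
$$

*Proof.* Herbst's argument [15, Section 5.1] shows that $c\mapsto c^{-1}\ln P_h(e^{c\varphi})(x)$ has derivative at most $hL^2/2$. Hence $P_hF^2\le e^{hL^2}(P_hF)^2$. Now apply (3.2) with $q=2$, $\rho=0$ and $\sigma=h$. □

## 4 Combination of control variates and importance sampling

*From now on, $T=1$.* For $\tau\in(0,1]$, define
$$
D_\tau:=\operatorname{Var}(F\mid\mathscr F_{1-\tau})^{1/2}.
$$
In this section, the grid is uniform with step $h=1/N$, where $N\ge2$, and
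$$
s:=\mathbb E[D_{2h}],\qquad S:=\mathbb E[D_{2h}^2]^{1/2}.
$$

The quantity $s^2$ is a natural benchmark. Take any integrable $\mathscr F_{1-2h}$-measurable control $U$ and any positive $\mathscr F_{1-2h}$-measurable density $Z$. Under $Z\,d\mathbb P$, the estimator $\mathbb E[U]+(F-U)/Z$ has variance at least $\mathbb E[D_{2h}^2/Z]\ge s^2$. This value is approached by taking $U=\mathbb E[F\mid\mathscr F_{1-2h}]$ and $Z\propto D_{2h}+\eta$ with $\eta\downarrow0$.

**Theorem 4.1.** *For every $d$ and every square integrable $F$,*
$$
V_{\rm comb}\le s^2\big(3+4\ln(S/s)\big), \tag{4.1}
$$
*where the right hand side is zero if $s=0$. If $F$ depends on one coordinate only, then $V_{\rm comb}\le2s^2$. Moreover, $V_{\rm CV}\le2S^2$, and if $F\ge0$, then $V_{\rm IS}\le2Cs+s^2$.*

*Proof.* Put $T':=1-h$, fix $\eta>0$, and let $G:=(D_h^2+\eta^2)^{1/2}$, which is a function of $W_{T'}$. The law of total variance gives
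$$
\mathbb E[D_h^2\mid\mathscr F_{1-2h}]\le D_{2h}^2. \tag{4.2}
$$
Apply Theorem 3.1 to the payoff $G$ on the horizon $T'$, with $q=2$, $\rho=0$ and $\sigma=h$. It provides $\lambda_1,\dots,\lambda_{N-1}$ such that
$$
M:=\mathbb E\Big[\frac{G^2}{Z_{T'}}\Big]\le(s+\eta)^2,\qquad
\mathbb E\Big[\frac{G^2}{Z_{T'}}\int_0^{T'}\|\lambda\|^2\Big]\le2M\Lambda,\qquad \Lambda:=\ln\frac{(S+\eta)^2}M. \tag{4.3}
$$
For the last step, take $\lambda_N=\theta_N=0$. Then $\varrho_N=D_h$, so the last term of (2.2) is at most $M$.

For $t\le T'$, define
$$
g_t:=\sqrt h\,\nabla P_{1-t}F(W_t),\qquad H_t:=\sqrt h\,\nabla^2P_{1-t}F(W_t).
$$
Both are square integrable martingales, and $dg_t=H_t\,dW_t$. Gaussian integration by parts gives $g_{T'}=h^{-1/2}\mathbb E_{N-1}[(F-v_{N-1})\Delta_N]$, whence $\|g_{T'}\|\le D_h\le G$. Since $(y,z)\mapsto\|y\|^2/z$ is convex for $z>0$, both $\|g_t\|^2/Z_t$ and $\|H_t\|^2/Z_t$ are submartingales, possibly with infinite expectation. In particular, $\mathbb E[\|g_t\|^2/Z_t]\le M$.

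Under $\mathbb Q$, the process $g_t/Z_t$ is therefore a square integrable martingale. By Itô's formula,
$$
d(g_t/Z_t)=Z_t^{-1}\big(H_t-g_t\lambda(t)^{\top}\big)\big(dW_t-\lambda(t)dt\big),
$$
and the Itô isometry gives
$$
\int_0^{T'}\mathbb E\Big[\frac{\|H_t-g_t\lambda(t)^\top\|^2}{Z_t}\Big]dt\le M.
$$
The submartingale property and (4.3) give
$$
\int_0^{T'}\mathbb E\Big[\frac{\|g_t\|^2\|\lambda(t)\|^2}{Z_t}\Big]dt\le\mathbb E\Big[\frac{G^2}{Z_{T'}}\int_0^{T'}\|\lambda\|^2\Big]\le2M\Lambda.
$$
Consequently,
$$
\int_0^{T'}\mathbb E\big[\|H_t\|^2/Z_t\big]dt\le2M+4M\Lambda. \tag{4.4}
$$

For $k\le N-2$, choose $(b_k,\theta_k)$ by the second inequality in (2.4), and take $\beta=0$ in (2.2). Then
$$
\mathbb E\Big[\frac{\varrho_k^2}{Z_{t_{k-1}}}\Big]\le\frac h2\,\mathbb E\Big[\frac{\|H_{t_k}\|^2}{Z_{t_k}}\Big]\le\frac12\int_{t_k}^{t_{k+1}}\mathbb E\Big[\frac{\|H_t\|^2}{Z_t}\Big]dt.
$$
By (4.4), these terms add up to at most $M(1+2\Lambda)$. For $k=N-1$, the first inequality in (2.4) bounds the corresponding term by $\mathbb E[\|g_{T'}\|^2/Z_{T'}]\le M$. Altogether,
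$$
V_{\rm comb}\le M(3+2\Lambda).
$$
The function $x\mapsto x(3+2\ln(c/x))$ increases on $(0,c]$, and $s\le S$. We may thus replace $M$ by $(s+\eta)^2$. Letting $\eta\downarrow0$ proves (4.1).

If $F$ depends on one coordinate, we may assume $d=1$. Keep the same drift, and let $k\le N-1$. Regard $v_k$ and $\ell_k$ as functions of $\Delta_k$, and define
$$
\psi:=v_k-\frac{v_{k-1}'}{\lambda_k\ell_k}\quad\text{if }\lambda_k\ne0,\qquad \psi:=v_k-v_{k-1}'\Delta_k\quad\text{if }\lambda_k=0.
$$
In the first case, the subtracted term is of the form $\beta/\ell_k$ allowed in (2.2). In the second, it is a linear control variate. In both cases, $\sqrt h\,\psi'=g_{t_k}-g_{t_{k-1}}/\ell_k$. The first inequality in (2.4) therefore provides $(b_k,\theta_k)$ with
$$
\varrho_k^2\le\mathbb E_{k-1}\big[\ell_k\|g_{t_k}-g_{t_{k-1}}/\ell_k\|^2\big]=\mathbb E_{k-1}\big[\ell_k\|g_{t_k}\|^2\big]-\|g_{t_{k-1}}\|^2. \tag{4.5}
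$$
The first $N-1$ terms of (2.2) now telescope to at most $\mathbb E[\|g_{T'}\|^2/Z_{T'}]\le M$. Hence $V_{\rm comb}\le2(s+\eta)^2$ for every $\eta>0$.

If $\lambda\equiv0$, then (4.5) holds in every dimension with $\theta_k=\nabla v_{k-1}$. The same telescoping gives $V_{\rm CV}\le2\,\mathbb E[D_h^2]\le2S^2$.

Finally, for $F\ge0$ we have $\mathbb E_{N-1}[F^2]^{1/2}\le v_{N-1}+D_h$, and $\mathbb E[D_h]\le s$ by (4.2). Thus (1.1) gives $V_{\rm IS}+C^2\le(C+s)^2$. □

**Remark 4.2.** The scheme in the proof does not require the joint minimization over $(\theta,\lambda)$ considered in [14]. Let $F^\circ$ be the payoff recomputed with an independent copy of the last increment. The drift minimizes
$$
\mathbb E\Big[\Big(\tfrac12(F-F^\circ)^2+\eta^2\Big)\Big/Z_{1-h}\Big],
$$
which is convex in $\lambda$ and does not involve the control variates. Given the drift, the best control variates solve linear least squares problems. The drift is thus fitted to the local fluctuation of the payoff, rather than to the payoff itself.

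## 5 Lower bounds

### 5.1 Indicator payoffs

**Lemma 5.1.** *Let $\Delta$ be a Gaussian vector, and let $f(\Delta)$ be an indicator with mean in $[1/4,3/4]$. If $\psi:\mathbb R^d\to\mathbb R$ is convex or concave, then $\mathbb E|f(\Delta)-\psi(\Delta)|\ge1/70$.*

*Proof.* Passing to $1-f$ and $1-\psi$ if necessary, assume that $\psi$ is convex. Put $x:=\mathbb P(f=0)$ and $\varepsilon:=4\,\mathbb E|f-\psi|$. We may assume $\varepsilon<1/4$. By Markov's inequality,
$$
\mathbb P(\psi\le\tfrac14)\ge x-\varepsilon,\qquad \mathbb P(\psi\le\tfrac34)\le x+\varepsilon,\qquad \mathbb P(\psi\le\tfrac54)\ge1-\varepsilon.
$$
Gaussian measures are log-concave [20], so $t\mapsto\mathbb P(\psi\le t)$ is log-concave. Hence $(x+\varepsilon)^2\ge(x-\varepsilon)(1-\varepsilon)$, that is, $\varepsilon(1+3x)\ge x(1-x)$. This gives $\varepsilon\ge3/52>4/70$. □

**Theorem 5.2.** *Let $F$ be the indicator of a measurable subset of $\mathbb R^d$, and let the grid be arbitrary. With $\delta:=\mathbb P(1/4\le v_{N-1}\le3/4)$ and $c:=70^{-2}$,*
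$$
V_{\rm CV}\ge c\,\delta,\qquad V_{\rm IS}\ge c\,C\delta,\qquad V_{\rm comb}\ge c\,\delta^2.
$$

*Proof.* Given $\mathscr F_{t_{N-1}}$, the expression $\psi:=b_N+\langle\theta_N,\Delta_N\rangle+(v_{N-1}-b_N)/\ell_N$ is a convex or concave function of $\Delta_N$. Since $\mathbb E_{N-1}[1/\ell_N]=1$, the Cauchy–Schwarz inequality gives $\varrho_N\ge\mathbb E_{N-1}|F-\psi|$. By Lemma 5.1, $\varrho_N\ge1/70$ on an event of probability $\delta$. The first bound follows from (2.2) with $Z\equiv1$, and the third from (2.3).

For IS alone, using $F=F^2$,
$$
\mathbb E_{\mathbb Q}\Big[\Big(\frac F{Z_1}-C\Big)^2\Big]=\mathbb E\Big[\frac{(F-\sqrt{CZ_1})^2(F+\sqrt{CZ_1})^2}{Z_1}\Big]\ge C\,\mathbb E\big[(F-\sqrt{CZ_1})^2\big].
$$
As $\sqrt{CZ_1}$ is convex in $\Delta_N$, Lemma 5.1 applies again. □

**Corollary 5.3.** *Let $F$ be an indicator, let the grid be uniform with $N\ge2$, and assume that $0<s\le\kappa\delta$. Then, with constants depending only on $\kappa$,*
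$$
V_{\rm CV}\asymp\delta,\qquad V_{\rm IS}\asymp C\delta,\qquad \delta^2\lesssim V_{\rm comb}\lesssim\delta^2\ln(e/\delta).
$$
*The logarithm can be omitted if $F$ depends on one coordinate only.*

*Proof.* We have $S^2\le s/2$ because $D_{2h}\le1/2$. Also, $\delta\le4C$ by Markov's inequality, and $s\ge\mathbb E[D_h]\ge\sqrt3\,\delta/4$. Now combine Theorems 4.1 and 5.2. □

Suppose in addition that $C\le1/2$, so that plain Monte Carlo has variance $V_0\asymp C$. Then, up to constants and the logarithm,
$$
\frac{V_{\rm comb}}{V_0}\asymp\frac{V_{\rm CV}}{V_0}\cdot\frac{V_{\rm IS}}{V_0}. \tag{5.1}
$$

### 5.2 Payoffs with Lipschitz logarithm

We next show that Corollary 3.4 has the exact worst-case exponent on every grid, even when control variates are allowed.

**Theorem 5.4.** *Fix a grid on $[0,1]$ with mesh $h$, and let $L\ge2$. Taking the supremum over all dimensions and all positive $F$ with $L$-Lipschitz logarithm,*
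$$
(5L)^{-6}e^{hL^2}\le\sup\Big(1+\frac{V_{\rm comb}}{C^2}\Big)\le\sup\Big(1+\frac{V_{\rm IS}}{C^2}\Big)\le e^{hL^2}.
$$
*In particular, as $L\to\infty$, the worst-case exponent with $N$ updates is smallest on the uniform grid, where it is $L^2/N$.*

*Proof.* Only the first inequality remains to be proved. Choose $k$ with $h_k=h$, and put $t:=t_{k-1}$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and set
$$
m:=\lceil L^2\rceil,\qquad \alpha:=1-\Phi(L\sqrt t),\qquad d:=\lceil2m/\alpha\rceil,\qquad F(x):=\sum_{i=1}^de^{Lx_i-L^2/2}.
$$
Then $C=d$, and $\ln F$ is $L$-Lipschitz. With $X_i:=\exp(LW_t^i-L^2t/2)$,
$$
v_{k-1}=\sum_iX_i,\qquad v_k=\sum_iX_ie^{L\Delta_k^i-L^2h/2}.
$$

Fix a scheme and condition on $\mathscr F_t$. Let $\Pi$ be the orthogonal projection onto the span of $\lambda_k$ and $\theta_k$, and let $e_i$ be the coordinate vectors. Since $\sum_i\|\Pi e_i\|^2\le2$, one of the $m$ indices with the largest $X_i$ satisfies $\|\Pi e_i\|^2\le2/m$. For this index, put
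$$
\zeta:=L(e_i-\Pi e_i),\qquad \psi:=e^{\langle\zeta,\Delta_k\rangle-h\|\zeta\|^2/2}.
$$
Then $L\zeta_i=\|\zeta\|^2\ge L^2-2$. Since $\zeta$ is orthogonal to $\lambda_k$ and $\theta_k$, we have $\mathbb E_{k-1}[\psi^2/\ell_k]=e^{h\|\zeta\|^2}$ and
$$
\mathbb E_{k-1}\Big[\psi\Big(v_k-b_k-\langle\theta_k,\Delta_k\rangle-\frac{v_{k-1}-b_k}{\ell_k}\Big)\Big]=\sum_jX_je^{hL\zeta_j}-v_{k-1}\ge X_ie^{h\|\zeta\|^2}-v_{k-1}.
$$
Let $X_{(m)}$ be the $m$-th largest of the $X_j$. The Cauchy–Schwarz inequality gives
$$
\varrho_k\ge X_ie^{h\|\zeta\|^2/2}-v_{k-1}\ge X_{(m)}e^{hL^2/2-1}-v_{k-1}.
$$

The number of indices with $W_t^i\ge Lt$ is binomial with mean at least $2m$, and equals $d$ if $t=0$. By Chebyshev's inequality, it is at least $m$ with probability at least $1-2/m\ge1/2$. Hence $\mathbb E[X_{(m)}]\ge\frac12e^{L^2t/2}$. The bound $1-\Phi(y)\ge\phi(y)/(1+y)$ for $y\ge0$, together with $L\ge2$, gives $d\le3m/\alpha\le15L^3e^{L^2t/2}$. By (2.3) and $\mathbb E[v_{k-1}]=d$,
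$$
1+\frac{\sqrt{V_{\rm comb}}}C\ge\frac{e^{hL^2/2}}{30e\,L^3}.
$$
The claim follows from $1+x^2\ge(1+x)^2/2$ and $2(30e)^2<5^6$. □

## 6 Illustration

Both examples use the uniform grid.

**Digital payoff.** Let $F(x)=\mathbb 1(x_1\ge a)$ with $a\ge0$, and let $N\ge4(1+a^2)$. For $\tau\in\{h,2h\}$, the density of $W_{1-\tau}^1$ at $a+y\sqrt\tau$ is
$$
\frac{\phi(a)}{\sqrt{1-\tau}}\exp\Big(-\frac{a^2\tau+2ay\sqrt\tau+y^2\tau}{2(1-\tau)}\Big).
$$
This is at most $\sqrt2\,\phi(a)e^{2|y|}$ for all $y$, and at least $e^{-3}\phi(a)$ for $|y|\le1$. At this point, the conditional probability of the event is $\Phi(y)$. It lies in $[1/4,3/4]$ when $|y|\le1/2$, and $D_\tau\le e^{-y^2/4}$ for all $y$. Integrating in $y$, we get
$$
\frac{\phi(a)}{\sqrt N}\lesssim\delta\lesssim s\lesssim\frac{\phi(a)}{\sqrt N}.
$$
Corollary 5.3 then gives, with absolute constants,
$$
V_{\rm CV}\asymp\frac{\phi(a)}{\sqrt N},\qquad V_{\rm IS}\asymp\frac{C\phi(a)}{\sqrt N},\qquad V_{\rm comb}\asymp\frac{\phi(a)^2}N.
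$$
The first rate in $N$ is that of [10]. The product law (5.1) holds here without a logarithm, uniformly in the level $a$ for such $N$. It concerns the uniform grid: on grids refined near the final date, CV alone can already attain the order $1/N$ [8].

**Asian payoff.** Up to discounting, the example of [14] is $F=(A-K)_+$, where $A(x)$ is the average of $d$ Black–Scholes prices driven by $x\in\mathbb R^d$. Let $L$ be the volatility times the square root of the maturity. Then $\|\nabla F\|\le\Xi:=LA\,\mathbb 1(A>K)$ almost everywhere, for every number $d$ of monitoring dates.

The Poincaré inequality gives $D_{2h}^2\le2h\,\mathbb E[\Xi^2\mid\mathscr F_{1-2h}]$, and this conditional expectation tends to $\Xi^2$ in $L^1$ as $h\downarrow0$. The right hand side of (4.1) increases in $S$ and in $s\le S$. Hence
$$
\limsup_{N\to\infty}N\,V_{\rm comb}\le2(\mathbb E[\Xi])^2\Big(3+2\ln\frac{\mathbb E[\Xi^2]}{(\mathbb E[\Xi])^2}\Big).
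$$
The corresponding bound for CV alone is $4\,\mathbb E[\Xi^2]$. The ratio $\mathbb E[\Xi^2]/(\mathbb E[\Xi])^2$ is at least $1/\mathbb P(A>K)$, so it is large out of the money. In the bound for the combination, it enters only through its logarithm.

## 7 Concluding remarks

We have bounded the variance attainable by control variates and Girsanov drifts with finitely many updates, for every square integrable function of a Gaussian vector. The drift determines the worst-case exponent for payoffs with Lipschitz logarithm. For events satisfying the boundary condition of Corollary 5.3, on the uniform grid, the control variates then supply a further factor comparable, up to a logarithm, to their gain when used alone.

These results describe the optimal variance, which is the target of an adaptive procedure such as those of [2, 14]. They do not bound the work needed to learn or evaluate the optimal parameters, which are functions on $\mathbb R^d$. We also do not know whether the logarithm in (4.1) is necessary when $d\ge2$. Finally, Lemma 3.3 preserves only the endpoint of the path, so updates in the model's own time for path dependent payoffs would require a further argument.

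## References

[1] Altschuler, J.M., Chewi, S. (2023) Shifted composition I: Harnack and reverse transport inequalities, arXiv:2311.14520.

[2] Arouna, B. (2004) Adaptive Monte Carlo method, a variance reduction technique, *Monte Carlo Methods and Applications*, **10**, 1–24.

[3] Boué, M., Dupuis, P. (1998) A variational representation for certain functionals of Brownian motion, *Annals of Probability*, **26**, 1641–1659.

[4] Conforti, G., Durmus, A., Gentiloni Silveri, M. (2023) KL convergence guarantees for score diffusion models under minimal data assumptions, arXiv:2308.12240.

[5] Dupuis, P., Wang, H. (2004) Importance sampling, large deviations, and differential games, *Stochastics and Stochastics Reports*, **76**, 481–508.

[6] Eldan, R., Mikulincer, D., Zhai, A. (2020) The CLT in high dimensions: quantitative bounds via martingale embedding, *Annals of Probability*, **48**, 2494–2524.

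[7] Föllmer, H. (1985) An entropy approach to the time reversal of diffusion processes, in *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences **69**, Springer, 156–163.

[8] Geiss, S. (2002) Quantitative approximation of certain stochastic integrals, *Stochastics and Stochastics Reports*, **73**, 241–270.

[9] Glasserman, P., Wang, Y. (1997) Counterexamples in importance sampling for large deviations probabilities, *Annals of Applied Probability*, **7**, 731–746.

[10] Gobet, E., Temam, E. (2001) Discrete time hedging errors for options with irregular payoffs, *Finance and Stochastics*, **5**, 357–367.

[11] Hariya, Y. (2018) A unification of hypercontractivities of the Ornstein–Uhlenbeck semigroup and its connection with Φ-entropy inequalities, *Journal of Functional Analysis*, **275**, 2647–2683.

[12] Henderson, S.G., Pasupathy, R. (2026) Combining control variates and likelihood ratios for variance reduction in simulation, arXiv:2611.40226.

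[13] Jiang, N., Li, L. (2016) Doubly robust off-policy value evaluation for reinforcement learning, *Proceedings of the 33rd International Conference on Machine Learning*, 652–661.

[14] Kawai, R. (2007) Adaptive Monte Carlo variance reduction with two-time-scale stochastic approximation, *Monte Carlo Methods and Applications*, **13**, 197–217.

[15] Ledoux, M. (2001) *The Concentration of Measure Phenomenon*, American Mathematical Society.

[16] Lehec, J. (2013) Representation formula for the entropy and functional inequalities, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **49**, 885–899.

[17] Milstein, G.N., Tretyakov, M.V. (2009) Practical variance reduction via regression for simulating diffusions, *SIAM Journal on Numerical Analysis*, **47**, 887–910.

[18] Nelson, E. (1973) The free Markoff field, *Journal of Functional Analysis*, **12**, 211–227.

[19] Newton, N.J. (1994) Variance reduction for simulated diffusions, *SIAM Journal on Applied Mathematics*, **54**, 1780–1805.

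[20] Prékopa, A. (1973) On logarithmic concave measures and functions, *Acta Scientiarum Mathematicarum*, **34**, 335–343.
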